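# The Price of Smooth Trajectories: Sharp Bounds from $\mathcal U$-Hessians, Epi-derivatives and Proximal-tracks

Claude

*Autonomous unpublished manuscript*

We consider a finite convex function with a positive definite $\mathcal U$-Hessian at a minimizer where $0$ is a relative interior subgradient. Along the best $C^2$ trajectory tangent to $\mathcal U$, the function may grow faster than this Hessian predicts. We determine the worst possible factor in terms of $k=\dim\mathcal V$ and, separately, of $d=\dim\mathcal U$. In terms of $k$ it is $k+1$. If second-order epi-derivatives exist for all relative interior subgradients, in terms of $d$ it is $2(d+2)/3$, or $(d+2)/3$ when they are even. If there is also a proximal-track common to all these subgradients, both constants drop to $(1+o(1))\,d/(2\ln d)$.

*Keywords:* $\mathcal U$-Lagrangian, fast track, proximal-track, second-order epi-derivatives

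*Mathematics Subject Classification:* Primary: 49J52, 90C31; Secondary: 52A40, 90C25

## 1. Introduction and motivation

The $\mathcal U$-Lagrangian of Lemaréchal, Oustry and Sagastizábal [10] attaches second derivatives to a convex function $f$ at a kink $\bar x$. One minimizes $f$ over the subspace $\mathcal V$ of nonsmooth directions and differentiates the result on $\mathcal U=\mathcal V^\perp$. The resulting $\mathcal U$-Hessian $H$ is usually pictured as the curvature of $f$ along a smooth valley floor. This picture motivates Newton steps in $\mathcal U$. It is correct for functions having a fast track [14], [15], and for $C^2$-partly smooth functions [11], [12]. Related sufficient conditions are given in [6].

Mifflin and Sagastizábal [16] obtained two parts of the theory without assuming such structure:

- A $\mathcal U$-Hessian at one relative interior subgradient gives the second-order epi-derivative on $\mathcal U$, and an expansion of $f$ along any trajectory of $\mathcal V$-space minimizers.
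- A trajectory of minimizers shared by all relative interior subgradients, called a *proximal-track*, contains the nearby proximal points.

They point out that their trajectories need not be $C^2$. But a second-order expansion does not require exact minimizers, so one may hope to recover it along some *other* trajectory that is $C^2$.

This fails already for five convex quadratics on $\mathbb R^3$. With $c=4-2\sqrt2>1.17$, let

$$f(u_1,u_2,v)=\max\Big\{u_1^2+u_2^2,\ cu_1^2+v,\ cu_2^2+v,\ \tfrac c2(u_1+u_2)^2-v,\ \tfrac c2(u_1-u_2)^2-v\Big\}.\tag{1}$$

We shall see that $\min_v f(u,v)=|u|^2$, whereas $\limsup_{u\to0}f(u,w(u))/|u|^2\ge c$ for every $C^2$ function $w$.

To measure the failure, we define the *loss*

$$\kappa(f):=\inf_w\ \limsup_{u\to0}\ \frac{f(\bar x+u\oplus w(u))-f(\bar x)}{\frac12\langle u,Hu\rangle},\tag{2}$$

where $w:\mathcal U\to\mathcal V$ ranges over maps that are $C^2$ near $0$ and vanish there. We assume that $f$ is finite and convex, that $0\in\operatorname{ri}\partial f(\bar x)$, and that $H$ is positive definite. Then $\kappa(f)\ge1$.

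The table gives the supremum of $\kappa(f)$ for fixed $d=\dim\mathcal U\ge2$ and unrestricted $k=\dim\mathcal V$. The conditions on epi-derivatives and tracks refer to all relative interior subgradients.

| Second-order epi-derivatives | No track assumed | With a proximal-track |
|---|---|---|
| not assumed | $\infty$ | $\infty$ |
| exist | $2(d+2)/3$ | $\gamma_d$ |
| exist and are even on $\mathcal U$ | $(d+2)/3$ | $\gamma_d^{\rm ev}$ |

Both $\gamma_d$ and $\gamma_d^{\rm ev}$ are asymptotic to $d/(2\ln d)$, and we give an exact formula for the second. The value $(d+2)/3$ is approached by maxima of finitely many convex quadratics. For fixed $k$ and unrestricted $d$, the supremum is $k+1$ in all six classes. In each example used for these bounds, the $\mathcal U$-Lagrangian of the zero subgradient is exactly $|u|^2$. Further smoothness of that function therefore cannot help.

We know of no earlier bounds for (2) beyond the cases where it equals 1. The closest quantitative results concern spectrahedra. For $f=\max_i\{\langle u,A_iu\rangle+\langle a_i,v\rangle\}$, the inequality $\min_vf\le|u|^2$ says that a polytope of multipliers lies in a spectrahedron. A quadratic trajectory provides a semidefinite certificate for this inclusion. The error of such certificates was bounded for cubes in [1], determined exactly for cubes in [9], and estimated for more general sets in [7], [9]. For the link with quantum steering, see [3]. Ideas borrowed from these areas are credited where they are used.

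Section 2 collects definitions and background. Section 3 has four parts. Subsection 3.1 gives one tool for upper bounds and one for examples. Subsections 3.2, 3.3 and 3.4 treat, in turn, $\mathcal U$-Hessians, epi-derivatives and proximal-tracks.

## 2. Basic definitions and previous results

### 2.1. $\mathcal{VU}$-space decomposition and $\mathcal U$-Lagrangians

Let $f:\mathbb R^n\to\mathbb R$ be convex, with $0\in D:=\partial f(\bar x)$. Put $\mathcal V:=\operatorname{lin}D$ and $\mathcal U:=\mathcal V^\perp$, and suppose their dimensions $k$ and $d$ are positive. For $u\in\mathcal U$ and $g\in\mathcal V$, the $\mathcal U$-Lagrangian is

$$L(u;g):=\inf_{v\in\mathcal V}\{f(\bar x+u\oplus v)-\langle g,v\rangle\}.$$

It is convex in $u$ and concave in $g$. Its set of minimizers $W(u;g)$ is nonempty when $g\in\operatorname{ri}D$. Our standing assumption is:

**(A)** $0\in\operatorname{ri}D$, and $L(u;0)=f(\bar x)+\frac12\langle u,Hu\rangle+o(|u|^2)$ with $H$ positive definite.

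After translations and a linear change of variable in $\mathcal U$, we take $\bar x=0$, $f(0)=0$ and $H=2I$. This affects neither (2) nor the conditions below.

Let $\sigma$ be the support function of $D$ on $\mathcal V$. For some $\eta>0$,

$$f(u\oplus v)\ge\sigma(v)\ge\eta|v|.\tag{3}$$

A map $Q:\mathcal U\to\mathcal V$ is *quadratic* if its coordinates are quadratic forms. By (3), the upper limit in (2) is infinite unless $w'(0)=0$. In that case $w(u)=Q(u)+o(|u|^2)$ with $Q$ quadratic. Since $f$ is locally Lipschitz,

$$\kappa(f)=\inf_{Q\text{ quadratic}}\ \limsup_{u\to0}\frac{f(u\oplus Q(u))}{|u|^2}.\tag{4}$$

The same argument shows that our lower bounds apply to every trajectory having a second-order Taylor expansion at $0$.

### 2.2. Epi-derivatives and proximal-tracks

For $t>0$, set $\Delta_t(x):=(f(tx)-t\langle g,x\rangle)/t^2$. The second-order epi-derivative $\mathrm d^2f(0|g)(u)$ exists and equals $2\alpha$ if, along every sequence $t\searrow0$,

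- $\liminf\Delta_t(x_t)\ge\alpha$ for all $x_t\to u$, and
- $\limsup\Delta_t(x_t)\le\alpha$ for some $x_t\to u$.

See [17, Chapter 13]. We use three further conditions.

**(E)** $\mathrm d^2f(0|g)(u)$ exists for all $g\in\operatorname{ri}D$ and $u\in\mathcal U$.

**(E$_{\rm ev}$)** Condition (E) holds, and these epi-derivatives are even in $u$.

**(T)** There is a map $v(\cdot)$ such that, for all small $u$, $v(u)\in W(u;g)$ for every $g\in\operatorname{ri}D$.

Finite maxima of convex $C^2$ functions satisfy (E$_{\rm ev}$), because on $\mathcal U$ their epi-derivatives are maxima of quadratic forms [17, Example 13.16]. Condition (T) is the hypothesis of the convex proximal-track theorem [16, Theorem 3.5 and Remark 3.6].

### 2.3. Averages over the sphere

Let $S$ be the unit sphere of $\mathcal U=\mathbb R^d$, and let $\nu$ be its uniform probability measure. We call a probability measure $\mu$ on $S$ a *design* if it is invariant under $\theta\mapsto-\theta$ and

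$$\int\theta\theta^\top d\mu=\frac Id,\qquad\int\langle u,\theta\rangle^2\,\theta\theta^\top d\mu=\frac{|u|^2I+2uu^\top}{d(d+2)}\quad\text{for all }u.\tag{5}$$

The measure $\nu$ is a design. A classical finitely supported design $\mu_0$ spreads mass $2/(d+2)$ evenly over the vectors $\pm e_i$, and mass $d/(d+2)$ evenly over the vectors $(\pm1,\dots,\pm1)/\sqrt d$. Averages of rotated designs are designs.

Let $\mathcal P$ be the cone of nonnegative convex functions on $\mathbb R^d$ that are positively homogeneous of degree 2. Let $\mathcal P^{\rm ev}$ consist of its even members. For $p\in\mathcal P$, the function $\sqrt p$ is sublinear, being the gauge of $\{p\le1\}$. For every design $\mu$,

$$p(u)\le\frac{2d(d+2)}3\int\langle u,\theta\rangle^2p(\theta)\,d\mu,\tag{6}$$

and the factor 2 can be omitted if $p$ is even.

Indeed, choose $a$ with $\langle a,\cdot\rangle\le\sqrt p$ and equality at $u$. Then $p(\theta)+p(-\theta)\ge\langle a,\theta\rangle^2$. In the even case, $p(\theta)\ge\langle a,\theta\rangle^2$. By (5),

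$$\int\langle u,\theta\rangle^2\langle a,\theta\rangle^2d\mu\ge\frac{3\langle a,u\rangle^2}{d(d+2)}=\frac{3p(u)}{d(d+2)},$$

which gives both assertions.

## 3. Main results

### 3.1. Rescaled Lagrangians give upper bounds and averages give lower bounds

Write $L_t(u;g):=L(tu;g)/t^2$, and let $p_g(u):=\lim_{t\searrow0}L_t(u;g)$ when this limit exists. By (A), $p_0(u)=|u|^2$.

**Lemma 3.1.** *Suppose (A) holds.*

(i) *Condition (E) holds if and only if $p_g(u)$ exists for all $g\in\operatorname{ri}D$ and $u\in\mathcal U$. In that case $p_g=\frac12\mathrm d^2f(0|g)$ on $\mathcal U$, $p_g\in\mathcal P$, and $p_g(u)$ is concave in $g$.*

(ii) *Let $0<s\le1$ and let $Q$ be quadratic. Suppose that, for all $g\in s\operatorname{ri}D$ and all $u$, the limit $p_g(u)$ exists and*

$$p_g(u)+\langle g,Q(u)\rangle\le c|u|^2.\tag{7}$$

*Then $\limsup_{u\to0}f(u\oplus Q(u))/|u|^2\le1+(c-1)/s$. In particular, $\kappa(f)\le c$ if $s=1$.*

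**Proof.** Choose $\varepsilon>0$ with $-\varepsilon D\subset D$. By (3), $L(u;g)\ge0$ for $g\in D$. Concavity on the segment $[-\varepsilon g,g]$ then gives

$$0\le L(u;g)\le(1+1/\varepsilon)L(u;0).$$

So, for small $t$, the convex-concave functions $L_t$ are uniformly bounded on bounded subsets of $\mathcal U\times D$. They are therefore equi-Lipschitz on compact subsets of $\mathcal U\times\operatorname{ri}D$.

(i) Fix $g\in\operatorname{ri}D$ and $u\in\mathcal U$. If $x_t\to u$, then

$$\Delta_t(x_t)\ge L_t((x_t)_{\mathcal U};g)=L_t(u;g)+o(1).$$

Next take $v_t\in W(tu;g)$. For some $\eta_g>0$,

$$\eta_g|v_t|\le\sigma(v_t)-\langle g,v_t\rangle\le L(tu;g)=O(t^2).$$

Hence $x_t:=u\oplus(v_t/t)$ tends to $u$, and $\Delta_t(x_t)=L_t(u;g)$. These two facts give the equivalence and the formula. Homogeneity follows from the definition of $p_g$. The other properties pass to the limit.

(ii) Take a sequence $x_t=tu_t\oplus t^2Q(u_t)$, with $|u_t|=1$ and $t\searrow0$, that realizes the upper limit. Let $g_t$ be the $\mathcal V$-component of a subgradient at $x_t$. Along a subsequence, $u_t\to u$ and $g_t\to g\in D$. Since $t^2Q(u_t)\in W(tu_t;g_t)$,

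$$f(x_t)/t^2=L_t(u_t;g_t)+\langle g_t,Q(u_t)\rangle.$$

For $0<r<s$, concavity yields

$$r f(x_t)/t^2+(1-r)L_t(u_t;0)\le L_t(u_t;rg_t)+\langle rg_t,Q(u_t)\rangle.$$

We have $rg\in s\operatorname{ri}D$. By the equi-Lipschitz property, the right side tends to $p_{rg}(u)+\langle rg,Q(u)\rangle\le c$. Thus the upper limit is at most $1+(c-1)/r$. Let $r\nearrow s$. □

By item (i), semialgebraic functions satisfying (A) also satisfy (E), since a bounded semialgebraic function of $t$ has a limit as $t\searrow0$.

The next lemma supplies most of our examples. In it, $\mathcal V$ is a space of functions on the sphere of $\mathcal U$, chosen orthogonal to all quadratic forms.

**Lemma 3.2.** *Let $\mu$ be a probability measure on $S$ with support $\Theta$. Let $\mathcal V$ be a finite-dimensional space of continuous functions on $\Theta$, with any scalar product, such that*

$$\int v(\theta)\,\theta\theta^\top d\mu=0\quad\text{for all }v\in\mathcal V.\tag{8}$$

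*Let $\psi_\theta\in\mathcal P$ for $\theta\in\Theta$, with $\psi_\theta(u)$ jointly continuous and $\int\psi_\theta(\theta)\,d\mu>1$. Suppose that for each $u$ there is $z_u\in\mathcal V$ such that*

$$\psi_\theta(u)+z_u(\theta)\le|u|^2\quad\text{for all }\theta\in\Theta.\tag{9}$$

*Then the convex function*

$$f(u\oplus v):=\max\Big\{|u|^2,\ \max_{\theta\in\Theta}\big[\psi_\theta(u)+v(\theta)\big]\Big\}\tag{10}$$

*has $\mathcal{VU}$-decomposition $\mathbb R^d\oplus\mathcal V$ at $0$. It satisfies (A) and (E), with $L(u;0)=|u|^2$, and*

$$\kappa(f)\ge\int\psi_\theta(\theta)\,d\mu.$$

*If every $\psi_\theta$ is even, (E$_{\rm ev}$) holds. If (9) is always an equality, (T) holds.*

**Proof.** The space $\mathcal V$ is nonzero, since otherwise (9) would give $\psi_\theta(\theta)\le1$. Taking traces in (8) shows that each $v\in\mathcal V$ has mean zero. Therefore $f'(0;u\oplus v)=\max_\Theta v$, which is positive for $v\ne0$. This identifies the decomposition, and shows that $0\in\operatorname{ri}D$ and $\sigma(v)=\max_\Theta v$.

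By (9), $L(u;0)=|u|^2$. Since $f(tu\oplus t^2v)=t^2f(u\oplus v)$, we have $L_t=L$. Lemma 3.1(i) now gives (E), and gives (E$_{\rm ev}$) in the even case. If (9) is an equality, then $f(u\oplus v)=|u|^2+\sigma(v-z_u)$. Hence $z_u\in W(u;g)$ for all $g\in D$.

Finally, write a quadratic map as $Q(u)=\sum_{i,j}u_iu_jv_{ij}$ with $v_{ij}\in\mathcal V$. By (8),

$$\max_{u\in S}f(u\oplus Q(u))\ge\int\Big[\psi_\theta(\theta)+\sum_{i,j}\theta_i\theta_jv_{ij}(\theta)\Big]d\mu=\int\psi_\theta(\theta)\,d\mu.$$

Homogeneity and (4) complete the proof. □

### 3.2. A $\mathcal U$-Hessian gives the factor $\dim\mathcal V+1$

**Theorem 3.3.** *Under (A), $\kappa(f)\le k+1$. Moreover:*

(i) *For all $d,k\ge1$, equality holds for some function satisfying (A) and (T).*

(ii) *For fixed $k$ and unrestricted $d$, the value $k+1$ is approached by finite maxima of convex quadratics satisfying (A).*

(iii) *For fixed $k$ and unrestricted $d$, it is also approached by functions satisfying (A), (E$_{\rm ev}$) and (T).*

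**Proof.** Let $b$ be the centroid of the convex body $K:=\{v\in\mathcal V:\sigma(v)\le1\}$. The Minkowski–Radon theorem [4, §34] states that $b-K\subset k(K-b)$. Equivalently, $(k+1)b-K\subset kK$. Put

$$Q(u):=(k+1)|u|^2b.$$

Take $v(u)\in W(u;0)$ and write $\lambda:=L(u;0)=|u|^2+o(|u|^2)$. By (3), $v(u)\in\lambda K$. Hence $\sigma((k+1)\lambda b-v(u))\le k\lambda$, and so

$$\sigma(Q(u)-v(u))\le k|u|^2+o(|u|^2).$$

Subgradients at $u\oplus Q(u)$ lie within $o(1)$ of $D$, and $Q(u)-v(u)=O(|u|^2)$. The subgradient inequality therefore gives

$$f(u\oplus Q(u))\le\lambda+\sigma(Q(u)-v(u))+o(|u|^2)\le(k+1)|u|^2+o(|u|^2).$$

(i) Partition $\mathbb R$ into sets $A_0,\dots,A_k$ as follows. For $m\ge1$, put the interval $(1/(m+1)!,\,1/m!]$ into $A_j$, where $j\equiv m \pmod{k+1}$. Put the remaining points into $A_0$. The convex $C^{1,1}$ functions

$$h_j(t):=2(k+1)\int_0^t(t-s)\mathbf 1_{A_j}(s)\,ds$$

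have average $t^2$. At $t=1/m!$ with $m\equiv j$, we have $h_j(t)\ge(k+1)t^2m^2/(m+1)^2$.

Let $\mathcal V:=\{v\in\mathbb R^{k+1}:\sum_jv_j=0\}$ and define

$$f(u\oplus v):=\max_j\{h_j(u_1)+v_j\}+\sum_{i\ge2}u_i^2.$$

Then $f(u\oplus v)=|u|^2+\max_j(v_j-z_j(u))$, where $z_j(u):=u_1^2-h_j(u_1)$ and $z(u)\in\mathcal V$. Conditions (A) and (T) follow as in Lemma 3.2. For any quadratic $Q$, some coordinate $Q(e_1)_j$ is nonnegative. For that $j$, we have $f(te_1\oplus Q(te_1))\ge h_j(t)$. Thus $\kappa(f)\ge k+1$.

(ii) Rotate the standard basis of $\mathbb R^2$ through the angles $j\pi/(2k+2)$, for $j=0,\dots,k$, and take $N$-th tensor powers. This produces orthonormal bases $B_0,\dots,B_k$ of $\mathbb R^d$ with $d=2^N$. Scalar products between vectors of different bases have modulus at most

$$\delta:=\cos^N\big(\pi/(2k+2)\big).$$

Let $\mu$ be uniform on $\Theta:=\bigcup_jB_j$. Let $\mathcal V$ consist of the mean-zero functions that are constant on each $B_j$. Then $\dim\mathcal V=k$ and (8) holds.

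If $\Theta'\subset\Theta$ contains at most $M$ vectors from each basis, Gershgorin's theorem applied to its Gram matrix gives

$$\sum_{\theta\in\Theta'}\theta\theta^\top\preceq(1+kM\delta)I.\tag{11}$$

Set $c:=(k+1)/(1+k\delta)$, $\psi_\theta(u):=c\langle\theta,u\rangle^2$, and $m_j(u):=\max_{\theta\in B_j}\psi_\theta(u)$. By (11) with $M=1$, the average $\bar m(u)$ of the $m_j(u)$ is at most $|u|^2$. So (9) holds with $z_u:=\bar m(u)-m_j(u)$ on $B_j$. Lemma 3.2 gives $\kappa(f)\ge c$, and $c\to k+1$ as $N\to\infty$.

(iii) Keep $\Theta$, $\mu$ and $\mathcal V$ as in (ii). We now need equality in (9). Fix $r>2$ and $\varepsilon>0$, and let

$$q_j(u):=\Big(\sum_{\theta\in B_j}|\langle\theta,u\rangle|^r\Big)^{2/r}.$$

For $u\ne0$, differentiate twice and discard a negative semidefinite term of rank one. This gives

$$\nabla^2q_j(u)\preceq2(r-1)\sum_{\theta\in B_j}a_\theta\,\theta\theta^\top,\qquad a_\theta:=\Big(|\langle\theta,u\rangle|\big/\sqrt{q_j(u)}\Big)^{r-2}.$$

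In each basis, $\sum a_\theta^{r/(r-2)}=1$. Hence every $a_\theta$ is at most 1, and at most $M:=\varepsilon^{-r/(r-2)}$ of them per basis exceed $\varepsilon$. Applying (11) to the corresponding vectors, we obtain

$$\sum_j\nabla^2q_j(u)\preceq2\beta I,\qquad\beta:=(r-1)\big(1+(k+1)\varepsilon+kM\delta\big).$$

Thus $h:=\beta|\cdot|^2-\sum_jq_j$ is convex on lines missing the origin, and by continuity on all lines. It is even and homogeneous of degree 2, so $h\in\mathcal P^{\rm ev}$.

For $\theta\in B_j$, put $\psi_\theta:=((k+1)q_j+h)/\beta$. These functions have average $|\cdot|^2$. Hence $z_u(\theta):=|u|^2-\psi_\theta(u)$ defines an element of $\mathcal V$, and (9) is an equality. Also $\psi_\theta(\theta)\ge(k+1)/\beta$. Choosing $r$ near 2, then $\varepsilon$ small, and then $N$ large makes $\beta$ arbitrarily close to 1. Lemma 3.2 finishes the proof. □

Example (1) is the case $k=N=1$ of (ii). The estimate for almost orthogonal bases used there is the one behind the steering inequalities of [13]. Minkowski's measure of symmetry was used in [2] to compare static and adaptive decisions, in the same spirit as our upper bound.

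**Remark 3.4.** Random bases give much smaller examples. By [19, Theorems 3.4.6 and 4.6.1], a matrix of $k+1$ independent uniform unit vectors in $\mathbb R^d$ has norm at most $C(1+(\sqrt{k+1}+s)/\sqrt d)$ with probability at least $1-2e^{-s^2}$. Here $C$ is an absolute constant.

For $d\ge2$, choose the $B_j$ independently and uniformly. Take $s^2=(k+1)\ln d+1$ and a union bound over the $d^{k+1}$ ways to select one vector per basis. With positive probability, $1+k\delta$ in the proof of (ii) can be replaced by $C'(1+k\ln d/d)$. So there is an absolute $c_0>0$ such that, for all $k\ge1$ and $d\ge2$, some maximum of at most $(k+1)d+1$ convex quadratics satisfies (A) and has loss at least $c_0\min\{k,d/\ln d\}$.

### 3.3. Epi-derivatives give a factor linear in $\dim\mathcal U$

The example in Theorem 3.3(i) changes its behavior from one scale to the next. Condition (E) excludes this and leads to a bound independent of $k$.

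**Theorem 3.5.** *Suppose (A) holds. Then*

$$\kappa(f)\le\frac{2(d+2)}3\ \text{ under (E)},\qquad\kappa(f)\le\frac{d+2}3\ \text{ under (E}_{\rm ev}).$$

*For every $d\ge1$, with $k$ unrestricted, both constants are best possible. The second is best possible even for finite maxima of convex quadratics.*

**Proof.** For each $\theta$ in the support of $\mu_0$, let $-z(\theta)$ be a supergradient at $0$ of the concave function $g\mapsto p_g(\theta)$. Thus

$$p_g(\theta)+\langle g,z(\theta)\rangle\le1\quad\text{for all }g\in\operatorname{ri}D.$$

Let $C$ be the applicable constant in (6), and set $Q(u):=C\int\langle u,\theta\rangle^2z(\theta)\,d\mu_0$. Then

$$p_g(u)+\langle g,Q(u)\rangle\le C\int\langle u,\theta\rangle^2\big[p_g(\theta)+\langle g,z(\theta)\rangle\big]d\mu_0\le\frac Cd|u|^2.$$

Lemma 3.1(ii) gives both upper bounds.

For sharpness, fix $0<c<(d+2)/3$. For $u\in S$ and any design $\mu$,

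$$M_u:=\int\big(1-c\langle\theta,u\rangle^2\big)\theta\theta^\top d\mu=\frac1d\Big(I-\frac c{d+2}(I+2uu^\top)\Big).$$

These matrices are positive definite and form a compact set. Cover that set by the interiors of finitely many simplices with positive definite vertices. Diagonalizing the vertices gives a finite set $\Xi\subset S$ such that every $M_u$ is a nonnegative combination of the matrices $\xi\xi^\top$, $\xi\in\Xi$.

Let $\mu$ be an average of finitely many rotated copies of $\mu_0$ whose support $\Theta$ contains $\Xi$. Then

$$M_u=\int r_u(\theta)\,\theta\theta^\top d\mu\quad\text{for some }r_u\ge0.$$

Let $\mathcal V$ be the space of all functions on $\Theta$ satisfying (8). Take either

$$\psi_\theta(u):=c\langle\theta,u\rangle^2\qquad\text{or}\qquad\psi_\theta(u):=2c\max\{\langle\theta,u\rangle,0\}^2.$$

By the symmetry of $\mu$, both choices give $\int(1-\psi_\theta(u))\theta\theta^\top d\mu=M_u$. Hence

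$$z_u(\theta):=1-\psi_\theta(u)-r_u(\theta)$$

belongs to $\mathcal V$ and satisfies (9) for $u\in S$. Extend $z_u$ to all $u$ by homogeneity of degree 2.

Lemma 3.2 gives loss at least $c$ for the first choice and at least $2c$ for the second, whenever these numbers exceed 1. With the first choice, (10) is a finite maximum of convex quadratics. Now let $c\nearrow(d+2)/3$. The only remaining case is the even one with $d=1$. There the constant is 1, and it is attained by $u^2+|v|$. □

The fourth-moment averaging behind the upper bound is a real counterpart of that used in quantum state estimation [5]. For finite maxima of convex quadratics, Theorems 3.3 and 3.5 and Remark 3.4 place the worst loss between $c_0\min\{k,d/\ln d\}$ and $\min\{k+1,(d+2)/3\}$. We do not determine its exact value when both dimensions are fixed.

**Remark 3.6.** There is no loss if, in addition to (A), $L(\cdot;g)$ has a Hessian at $0$ for *every* $g$ near $0$.

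Indeed, then $p_g(u)=\langle u,A(g)u\rangle$ for $g\in s\operatorname{ri}D$, with $s>0$ small and $A(g)$ symmetric. By polarization, the entries of $A$ are differences of concave functions, so they are locally Lipschitz. Choose points of differentiability $g_i\to0$ at which the derivatives converge. Passing to the limit in the tangent inequalities for the concave functions $g\mapsto p_g(u)$ gives (7), with $c=1$ and a quadratic $Q$. By Lemma 3.1(ii) and (A), $f(u\oplus Q(u))=|u|^2+o(|u|^2)$. The step producing $Q$ is an instance of the subdifferentiability of convex operators [20].

### 3.4. Proximal-tracks save a logarithm

From now on $d\ge2$. Call $p\in\mathcal P$ *balanced* if $\int p(\theta)\theta\theta^\top d\nu=I/d$. Fix $e\in S$ and define

$$\gamma_d:=\sup\{p(e):p\in\mathcal P\text{ balanced}\},\qquad\gamma_d^{\rm ev}:=\sup\{p(e):p\in\mathcal P^{\rm ev}\text{ balanced}\}.$$

Both numbers are finite by (6). Averaging over the orthogonal maps that fix $e$ preserves $p(e)$ and balance. We may therefore restrict both suprema to *zonal* functions, whose values on $S$ depend only on $\langle e,\theta\rangle$.

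**Lemma 3.7.**

(i) *As $d\to\infty$, both $\gamma_d$ and $\gamma_d^{\rm ev}$ equal $(1+o(1))\,d/(2\ln d)$.*

(ii) *Write $t=\langle e,\theta\rangle$ and $q_s(\theta):=\max\{t^2,s(1-t^2)\}$. There is $s_*>0$ with $\int q_{s_*}(t^2-1/d)\,d\nu=0$, and*

$$\gamma_d^{\rm ev}=\Big(\int q_{s_*}\,d\nu\Big)^{-1}.$$

*In particular, $\gamma_2^{\rm ev}=2\pi/(\pi+2)$.*

**Proof.** (i) Take $e=e_1$, and let $G=(G_1,G')$ be a standard Gaussian vector. By symmetry, $\|\cdot\|_\infty^2/\int\|\theta\|_\infty^2d\nu$ is balanced. The standard asymptotics of Gaussian maxima give

$$\gamma_d\ge\gamma_d^{\rm ev}\ge\frac d{\mathbb E\|G\|_\infty^2}=(1+o(1))\frac d{2\ln d}.$$

Conversely, let $p\in\mathcal P$ be balanced. Polar coordinates give $\mathbb E\,p(G)=d$ and $\mathbb E\,G_1^2p(G)=d+2$. Define

$$m(y):=\big(\mathbb E\,p(y,G')\big)^{1/2}.$$

Since $\sqrt p$ is nonnegative and sublinear, $m$ is convex and Lipschitz. Jensen's inequality gives $m(0)^2\le d$, and $m(y)^2\ge y^2p(e)$ for $y\ge0$.

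In the sense of distributions, $(m^2)''\ge2(m')^2$. The standard Gaussian density $\omega$ satisfies $\omega''=(y^2-1)\omega$. Consequently,

$$2=\mathbb E\,(G_1^2-1)p(G)=\int m^2\omega''\,dy\ge2\int(m')^2\omega\,dy.$$

By the Cauchy–Schwarz inequality, for $T>0$,

$$T\sqrt{p(e)}\le m(T)\le m(0)+\Big(\int_0^T\frac{dy}{\omega(y)}\Big)^{1/2}\le\sqrt d+\sqrt{T/\omega(T)}.$$

Take $T^2=(2-\varepsilon)\ln d$, with $\varepsilon\in(0,1)$ fixed. Then $T/\omega(T)=o(d)$. Uniformly in $p$, we get $p(e)\le(1+o(1))\,d/((2-\varepsilon)\ln d)$. Since $\varepsilon$ is arbitrary, (i) follows.

(ii) A nonzero zonal $p\in\mathcal P$ is a multiple of a balanced function exactly when $\int p\,(t^2-1/d)\,d\nu=0$. Each $q_s$ extends to a member of $\mathcal P^{\rm ev}$. For $p=q_s$ the integral is positive at $s=0$ and negative for large $s$. So $s_*$ exists, and $\gamma_d^{\rm ev}\ge1/\int q_{s_*}d\nu$.

For the reverse inequality, define $\tau>0$ by

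$$\int_{\{t^2<s_*/(1+s_*)\}}(1-t^2)(t^2-\tau^2)\,d\nu=0.$$

Thus $\tau^2$ is a weighted mean of $t^2$, with a nonconstant weight that is nonincreasing in $t^2$. Hence $\tau^2<1/d$. Also $\tau^2<s_*/(1+s_*)$.

The function $J(s):=\int q_s(t^2-\tau^2)\,d\nu$ has derivative

$$J'(s)=\int_{\{t^2<s/(1+s)\}}(1-t^2)(t^2-\tau^2)\,d\nu.$$

This derivative starts at zero and decreases until $s/(1+s)=\tau^2$. It then increases, and it vanishes at $s_*$. Therefore $s_*$ minimizes $J$ on $[0,\infty)$.

Now let $p\in\mathcal P^{\rm ev}$ be a zonal multiple of a balanced function, with $p(e)=1$. Convexity and symmetry give $p(\theta)\ge t^2$. For a unit vector $e'\perp e$, the function $y\mapsto p(ye+e')$ is even and convex. It follows that $p(\theta)/(1-t^2)$ is nondecreasing in $|t|$. Let $s$ be its value at $|t|=\tau$. Then $p\le q_s$ where $|t|\le\tau$, and $p\ge q_s$ where $|t|\ge\tau$. Hence

$$\Big(\frac1d-\tau^2\Big)\int p\,d\nu=\int p\,(t^2-\tau^2)\,d\nu\ge J(s)\ge J(s_*)=\Big(\frac1d-\tau^2\Big)\int q_{s_*}d\nu.$$

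The balanced multiple of $p$ has value $1/\int p\,d\nu$ at $e$, so the formula follows. For $d=2$, take $s_*=1$. Then $\int q_1\,d\nu=\frac12+\frac1\pi$. □

For squared norms, balance is the isotropy condition associated with the $\ell$-position of a convex body; see [8], [18]. A logarithm of Dvoretzky–Rogers type is to be expected in that setting, and we claim no novelty for the order of magnitude in (i). We now show that these geometric constants are exactly the worst losses in the presence of a proximal-track.

**Theorem 3.8.** *Suppose $d\ge2$ and that (A) and (T) hold. Then*

$$\kappa(f)\le\gamma_d\ \text{ under (E)},\qquad\kappa(f)\le\gamma_d^{\rm ev}\ \text{ under (E}_{\rm ev}).$$

*For every $d\ge2$, with $k$ unrestricted, both constants are best possible.*

**Proof.** Let $(\mathcal C,\gamma)$ stand for either $(\mathcal P,\gamma_d)$ or $(\mathcal P^{\rm ev},\gamma_d^{\rm ev})$.

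We first improve (6) by allowing a kernel of variable sign. On symmetric matrices, define

$$F(M):=\sup\Big\{p(e):p\in\mathcal C,\ \int p(\theta)\theta\theta^\top d\nu=M\Big\},$$

with $\sup\emptyset=-\infty$. This function is concave and positively homogeneous. By (6), it never equals $+\infty$.

The map $q\mapsto\int q\,\theta\theta^\top d\nu$ is injective on quadratic forms, because a form in its kernel satisfies $\int q^2d\nu=0$. It thus sends the quadratic forms near $|\cdot|^2$ onto a neighborhood of $I/d$. So $F$ is finite near $I/d$ and has a supergradient $B$ there. Homogeneity gives $\operatorname{tr}B/d=\gamma$ and

$$p(e)\le\int\langle\theta,B\theta\rangle\,p(\theta)\,d\nu\quad\text{for all }p\in\mathcal C.$$

Averaging over the orthogonal maps that fix $e$ replaces $B$ by a matrix $aI+b\,ee^\top$ with $a+b/d=\gamma$. By rotation and homogeneity,

$$p(u)\le\int\big(a|u|^2+b\langle u,\theta\rangle^2\big)p(\theta)\,d\nu\quad\text{for all }p\in\mathcal C\text{ and all }u.\tag{12}$$

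Under (T), we have $L(u;g)=L(u;0)-\langle g,v(u)\rangle$ for small $u$. By Lemma 3.1(i), the limit $z(\theta):=\lim_{t\searrow0}v(t\theta)/t^2$ exists, is continuous on $S$, and satisfies

$$p_g(\theta)+\langle g,z(\theta)\rangle=1\quad\text{for all }g\in\operatorname{ri}D.$$

Since this is an equality, we may integrate it against a kernel of either sign. Put

$$Q(u):=\int\big(a|u|^2+b\langle u,\theta\rangle^2\big)z(\theta)\,d\nu.$$

Then (12) gives $p_g(u)+\langle g,Q(u)\rangle\le(a+b/d)|u|^2=\gamma|u|^2$. By Lemma 3.1(ii), $\kappa(f)\le\gamma$.

For sharpness, take a balanced zonal $p\in\mathcal C$ with $p(e)>1$. Such functions exist by the $\ell_\infty$ example in Lemma 3.7. For $\xi\in S$, let $p^\xi$ be the rotated copy of $p$ with axis $\xi$. Then $p^\xi(u)=p^u(\xi)$ for $u\in S$.

To obtain a finite-dimensional $\mathcal V$, we smooth with a polynomial kernel. Let $\Pi_N(t):=c_N(1+t)^N$, normalized by $\int\Pi_N(\langle\theta,\xi\rangle)\,d\nu(\xi)=1$. Define

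$$\psi_\theta(u):=\int\Pi_N(\langle\theta,\xi\rangle)\,p^\xi(u)\,d\nu(\xi).$$

Each $\psi_\theta$ belongs to $\mathcal C$, and $\psi_\theta(u)$ is a polynomial in $\theta$ of degree at most $N$. By symmetry,

$$\int\Pi_N(\langle\theta,\xi\rangle)\,\theta\theta^\top d\nu(\theta)=\alpha I+\beta\,\xi\xi^\top,\qquad\text{with }d\alpha+\beta=1.$$

For $u\in S$, the function $p^u$ is balanced. Hence

$$\int\psi_\theta(u)\,\theta\theta^\top d\nu(\theta)=\int p^u(\xi)\,(\alpha I+\beta\,\xi\xi^\top)\,d\nu(\xi)=\frac Id.$$

Let $\mu=\nu$, and let $\mathcal V$ consist of the polynomial functions on $S$ of degree at most $N$ that satisfy (8). By the last identity and homogeneity, $z_u(\theta):=|u|^2-\psi_\theta(u)$ belongs to $\mathcal V$ for every $u$. Thus (9) holds with equality.

As $N\to\infty$, the kernels concentrate at $\xi=\theta$. So $\psi_\theta(\theta)$, which does not depend on $\theta$, tends to $p(e)$. Lemma 3.2 gives functions in the required class with loss at least $p(e)-o(1)$. Taking the supremum over $p$ finishes the proof. □

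**Remark 3.9.** As observed in [16, Remark 3.7], locating the proximal points requires a common minimizer only for subgradients *near* $0$. That weaker hypothesis does not improve the constants of Theorem 3.5 at all.

To see this, return to the examples in its proof. Barycentric coordinates in the covering simplices and a partition of unity allow $r_u$ to be chosen smooth in $u\in S$. Since $M_{-u}=M_u$, it can also be chosen even. Then $u\mapsto z_u$ is $C^1$, with bounded second derivatives away from $0$. So, for some $\varepsilon>0$, the function $|u|^2-\langle g,z_u\rangle$ is convex whenever $|g|\le\varepsilon$. It follows that

$$\tilde f(u\oplus v):=\max\{f(u\oplus v),\ |u|^2+\varepsilon|v-z_u|\}$$

is convex. It has the same decomposition and homogeneity as $f$, and it is even in $u$ whenever $f$ is. Moreover, $\tilde f(u\oplus z_u)=|u|^2$. Thus $\tilde f$ satisfies (A) and the same condition on epi-derivatives as $f$, and $z_u$ is a common $\mathcal V$-space minimizer for all $|g|\le\varepsilon$. Yet $\kappa(\tilde f)\ge\kappa(f)$, because $\tilde f\ge f$.
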